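# Two setups per side constraint in capacitated lot-sizing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper measures how far the capacitated single-item lot-sizing problem is from being convex. The question comes from the LotSizing global constraint, whose filtered domains have no holes until costs are taken into account. We allow time-varying costs and time-varying lower and upper bounds on production and inventory. We show that, under $k$ arbitrary linear side constraints on the quantities, the optimal cost exceeds the Lagrangian bound by at most the sum of the $2k$ largest setup costs. The factor 2 is best possible, and neither the horizon nor the capacities appear in the bound. The proof relies on necklace splitting. We deduce that a hole created by a bound on the total cost is at most two setups deep, and we extend this to the four cost variables of the constraint. We also show that a time decomposition with prices loses at most one setup per cut. Finally, for any number of items sharing a capacity over $T$ periods, the gap of the item decomposition is at most $2T$ setups. This is asymptotically tight, whereas the classical argument gives order $T^2$.

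## 1. Introduction

The single-item lot-sizing problem is seldom solved for its own sake. It is usually a component of a larger model, in which it is tied to budgets, to other items or to other parts of the horizon. German, Cambazard, Gayon and Penz [10] introduced the global constraint LotSizing for this purpose. It has four cost variables: production, holding, setup and total cost.

One of their results is that bound consistency and range consistency coincide when costs are ignored. In other words, if two values of a variable are feasible, so are all the values between them. This fails once the costs are bounded, and filtering then makes holes in the domains. How deep can these holes be? That is, by how much must the cost bounds be raised to fill them? One might expect the answer to grow with the horizon, since the average of two plans pays the setups of both.

Fixing a variable is a linear side constraint on the quantities. So is bounding the holding cost, joining two time windows or sharing a machine for one period. We therefore ask a more general question: *how many setups can $k$ linear side constraints cost, beyond what is paid by a convex combination of plans that satisfies them on average?*

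**The problem with side constraints.** One product is planned over $T$ periods, with production, holding and setup costs, and with lower and upper bounds on production and inventory. All data vary with time. As in [10], this problem is called $(L)$. Let $\sigma_j$ be the sum of the $j$ largest setup costs, or of all of them if there are fewer than $j$. The answer to our question is $2k$ setups, and Table 1 lists the consequences.

| Situation | Loss at most | Constant optimal | Section |
|---|---|---|---|
| $k$ linear side constraints | $\sigma_{2k}$ | yes | 3 |
| A hole, bound on the total cost | $\sigma_2$ | yes | 4 |
| A hole, bounds on the four costs | $\sigma_6+\delta$ | not claimed | 4 |
| $m$ cuts in the horizon | $\sigma_m$ | yes | 5 |
| Any number of items sharing a capacity | $\sigma_{2T}$ | as $T\to\infty$ | 6 |

*Table 1: Main results. Here $\delta$ is the largest difference between two unit production costs.*

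Quantities are real in the general theorem, because arbitrary equations need not have integer solutions. The results on holes and cuts hold for integer quantities.

**Literature review.** Bounds on Lagrangian gaps in lot-sizing go back to Manne [17]. He observed that, in a basic solution of the item decomposition, at most $T$ items use a mixture of plans. Bitran and Matsuo [5] derived error bounds and a bound on the duality gap by averaging the plans of these items. The general form of this argument is the Shapley–Folkman bound of Aubin and Ekeland [3], refined for instance in [15]. It charges each mixed item with its whole nonconvexity, which can be of order $T$ setups. This gives order $T^2$ for the multi-item problem, and no useful bound for one item with one side constraint.

The case of one emission constraint is studied in [18], and a horizon decomposition with dual prices is studied computationally in [8]. Bringmann and Cassis [6] show that min-plus convolution preserves near-convexity. This applies to functions of one inventory level, but not to side constraints that involve all periods. We know of no earlier bound for arbitrary side constraints that is independent of the horizon.

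Our tools come from other fields. Patching two Lagrangian solutions by a topological argument was developed for budgeted matchings [4, 11, 12]. See [14, 20] and their references for recent additive bounds on matchings and related structures. Rounding by repeated halving is the method of Lovász, Spencer and Vesztergombi [16], and a related cost-preserving rounding is given in [19]. Our polynomial variant uses the procedure of Alon and Graur [2]. The contribution here is to arrange the difference of two plans as a necklace whose colourings all respect the production and inventory bounds, and to obtain the exact constants.

Section 2 fixes the notation. Section 3 proves the main theorem and its tightness, and gives a polynomial variant. Sections 4, 5 and 6 apply it to the LotSizing constraint, to the time decomposition and to the multi-item problem.

## 2. Preliminaries

This section gives the model and the known results on which we rely.

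### 2.1. Formulation

The parameters are nonnegative integers. For each period $t=1,\dots,T$ they are:

- the demand $d_t$;
- the unit production cost $p_t$, the unit holding cost $h_t$ and the setup cost $s_t$;
- the production bounds $\underline\alpha_t,\overline\alpha_t$ and the inventory bounds $\underline\beta_t,\overline\beta_t$.

A *plan* is a pair $(X,Y)\in\mathbb R^T\times\{0,1\}^T$ such that, with $I_t=\sum_{u\le t}(X_u-d_u)$,

$$
\underline\alpha_t\le X_t\le\overline\alpha_tY_t,\qquad \underline\beta_t\le I_t\le\overline\beta_t\qquad(t=1,\dots,T),\qquad I_T=0 .
$$

Its costs are

$$
Cp=\sum_tp_tX_t,\qquad Ch=\sum_th_tI_t,\qquad Cs=\sum_ts_tY_t,\qquad C=Cp+Ch+Cs .
$$

Let $P$ be the set of plans. It is a finite union of polytopes. The costs are affine functions, so they are also defined on the convex hull $\operatorname{conv}P$, whose points we write $(x,y)$. We put $s_{\max}=\max_ts_t$ and $\delta=\max_tp_t-\min_tp_t$.

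**Property 1.** *For fixed $Y$, the feasible vectors $(X,I)$ form a network flow polytope. Its vertices are integer, and two adjacent vertices differ by a flow on a single cycle* [1].

The network has an arc from a source to each period and an arc from each period to the next. Every cycle therefore contains exactly two production arcs.

Several instances can be *concatenated*: we place their horizons one after the other and fix the inventory to zero at the end of each. The result is an instance of $(L)$ whose set of plans is the product of the original sets.

### 2.2. Lagrangian bound

Let $A$ be a real $k\times T$ matrix, $k\ge1$, with columns $A_1,\dots,A_T$. We consider $k$ side constraints, each of which bounds or fixes one coordinate of $AX$. Constraints on inventories are included, since $I$ is affine in $X$.

Let $\mathit{OPT}$ be the least cost of a plan that satisfies the side constraints. Let $\mathit{LD}$ be the best lower bound obtained by moving them into the objective with multipliers. By Geoffrion's theorem [9], $\mathit{LD}$ is the least cost of a point of $\operatorname{conv}P$ that satisfies them.

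### 2.3. Necklace splitting

A *colouring* of a real interval is a function $\chi$ with values in $\{-1,1\}$ and finitely many sign changes. We call these sign changes *switches*.

**Property 2** (Hobby and Rice [13]). *For every integrable function $g:[0,\ell]\to\mathbb R^k$, there is a colouring $\chi$ with at most $k$ switches such that $\int_0^\ell\chi g=0$.*

## 3. A bound on the number of additional setups

In this section we write a point of $\operatorname{conv}P$ as the mean of a long list of plans, and we halve the list until one plan is left. Each halving preserves the mean of $AX$ and creates at most $2k$ setups in the whole list. The effects on the mean thus form a geometric series.

### 3.1. Crossing two plans

Let $(X',Y')$ and $(X'',Y'')$ be two plans. Put $\Delta_t=X''_t-X'_t$ and

$$
U_t=\sum_{u\le t}\max(\Delta_u,0),\qquad D_t=\sum_{u\le t}\max(-\Delta_u,0).
$$

Then $I''_t-I'_t=U_t-D_t$, and in particular $U_T=D_T$. We attach a nonempty open interval $J_t$ to each period:

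- if $\Delta_t>0$, then $J_t=(U_{t-1},U_t)$;
- if $\Delta_t<0$, then $J_t=(D_{t-1},D_t)$;
- the periods with $\Delta_t=0$ receive consecutive unit intervals starting at $U_T$.

The closure of the union of these intervals is a segment, the *necklace* of the pair. It matches the additional units of $X''$ with the additional units of $X'$ in first-in, first-out order.

Each point of the necklace lies in at most two of the $J_t$. The endpoints of the $J_t$ divide the necklace into at most $T$ open intervals, called *beads*. If two of the $J_t$ meet, their intersection is a bead.

Given a colouring $\chi$ of the necklace, let $\theta_t\in[-1,1]$ be its mean on $J_t$, and define

$$
X^\pm_t=\frac{X'_t+X''_t}{2}\pm\theta_t\,\frac{X''_t-X'_t}{2}.\tag{1}
$$

Period $t$ is *split* if $J_t$ contains a switch. In that case we set $Y^+_t=Y^-_t=\max(Y'_t,Y''_t)$. Otherwise $\theta_t=\pm1$, and we define $Y^\pm_t$ by formula (1) with $Y$ in place of $X$.

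**Lemma 1.** *For every colouring, $(X^+,Y^+)$ and $(X^-,Y^-)$ are plans, and $X^++X^-=X'+X''$. Moreover, $Y^+_t+Y^-_t-Y'_t-Y''_t$ equals $1$ if $t$ is split and $Y'_t\ne Y''_t$, and equals $0$ otherwise.*

*Proof.* The two identities follow from the definitions.

If $t$ is not split, $(X^\pm_t,Y^\pm_t)$ is copied from one of the two plans. If $t$ is split, $X_t^\pm$ lies between $X'_t$ and $X''_t$, and $Y_t^\pm=\max(Y'_t,Y''_t)$. The production constraints hold in both cases.

For every $t$ we have $\theta_t\Delta_t=\int_{U_{t-1}}^{U_t}\chi-\int_{D_{t-1}}^{D_t}\chi$. Summing over the first $t$ periods gives

$$
I^\pm_t=\frac{I'_t+I''_t}{2}\pm\frac12\int_{D_t}^{U_t}\chi .
$$

The integral has absolute value at most $|U_t-D_t|=|I''_t-I'_t|$. Hence $I^\pm_t$ lies between $I'_t$ and $I''_t$. The inventory bounds hold and $I^\pm_T=0$. ∎

### 3.2. Halving a list of plans

We say that $y$ *covers* $A$ if $y_t=1$ whenever $A_t\neq0$. This special case is used in Section 5.

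**Lemma 2.** *Consider a list of $2N$ plans with mean $(x,y)$. There are two lists of $N$ plans, with means $(x^+,y^+)$ and $(x^-,y^-)$, and a vector $e\ge0$ such that*

$$
Ax^+=Ax^-=Ax,\qquad \frac{x^++x^-}2=x,\qquad\frac{y^++y^-}2=y+e,\qquad \|e\|_1\le\frac kN .
$$

*If $y$ covers $A$, we can have $\|e\|_1\le k/(2N)$, and both $y^+$ and $y^-$ cover $A$.*

*Proof.* Group the plans into $N$ pairs and lay the $N$ necklaces end to end. On the necklace of each pair, define

$$
g=\sum_t\frac{\Delta_tA_t}{|J_t|}\,\mathbf 1_{J_t}.\tag{2}
$$

For any colouring, the integral of $\chi g$ over this necklace is $\sum_t\theta_t\Delta_tA_t=A(X^+-X^-)$.

Apply Property 2 once, to the whole segment. Put the $N$ plans $(X^+,Y^+)$ in one list and the $N$ plans $(X^-,Y^-)$ in the other. Since $\int\chi g=0$, we have $Ax^+=Ax^-$. Lemma 1 gives $x^++x^-=2x$, so both equal $Ax$.

There are at most $k$ switches, and each splits at most two periods. By Lemma 1, no setup is lost and at most $2k$ are added in total. Dividing by $2N$ gives the bound on $e$.

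Now suppose that $y$ covers $A$, and call $t$ *active* if $A_t\ne0$. Every plan of the list has $Y_t=1$ in the active periods. These periods keep their setup and receive no additional one.

On a bead contained in no active $J_t$ we have $g=0$. Recolour each such bead, in turn, with the colour that it has near its left end. This preserves $\int\chi g$. It does not increase the number of switches: if the bead changes, it loses an interior switch and gains at most one, at its right end.

After this step, a switch that splits two periods lies inside their common bead, so one of the two is active. Each switch thus adds at most one setup. ∎

### 3.3. Combining the halvings

**Theorem 1.** *Let $(x,y)\in\operatorname{conv}P$, and let $P'$ be the set of plans with $AX=Ax$. There is a vector $e\ge0$ such that*

$$
(x,y+e)\in\operatorname{conv}P'\qquad\text{and}\qquad\|e\|_1\le2k .
$$

*If $y$ covers $A$, then $2k$ can be replaced by $k$.*

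*Proof.* First suppose that $(x,y)$ is the mean of $N$ plans, where $N$ is a power of two. We show by induction that we can have $\|e\|_1\le2k(1-1/N)$. For $N=1$ take $e=0$. For a list of $2N$ plans, apply Lemma 2. Since $Ax^\pm=Ax$, the two new lists define the same set $P'$. Apply the induction hypothesis to each and average the two points of $\operatorname{conv}P'$ obtained. The result is $(x,y+e)$ with $e\ge0$ and

$$
\|e\|_1\le\frac kN+2k\Big(1-\frac1N\Big)=2k\Big(1-\frac1{2N}\Big).
$$

If $y$ covers $A$, every term is halved.

In general, write $(x,y)=\sum_{i=1}^r\lambda_i(X^i,Y^i)$ as a convex combination of plans. Let $N$ be a power of two and put $\rho_i=N\lambda_i-\lfloor N\lambda_i\rfloor$. The sum $R=\sum_i\rho_i$ is an integer. Take $\lfloor N\lambda_i\rfloor$ copies of plan $i$ and, if $R>0$, take $R$ copies of

$$
\Big(\frac1R\sum_i\rho_iX^i,\ \mathbf 1\Big).
$$

This pair is a plan, because the constraints are convex in $X$ when $Y=\mathbf 1$. We obtain a list of $N$ plans with mean $(x,y+e')$, where

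$$
e'=\frac1N\sum_i\rho_i(\mathbf 1-Y^i)\ge0,\qquad\|e'\|_1\le\frac{rT}N .\tag{3}
$$

If $y$ covers $A$, so does $y+e'$. The first part therefore proves the theorem up to an additional term $rT/N$. The vectors $e$ obtained lie in $[0,1]^T$ and $\operatorname{conv}P'$ is compact. We conclude by letting $N$ tend to infinity along a convergent subsequence. ∎

**Corollary 1.** *For every $(x,y)\in\operatorname{conv}P$ there is a plan with*

$$
AX=Ax\qquad\text{and}\qquad C(X,Y)\le C(x,y)+\sigma_{2k}.
$$

*If $y$ covers $A$, then $\sigma_{2k}$ can be replaced by $\sigma_k$. In particular, every feasible problem with $k$ linear side constraints on the quantities satisfies*

$$
\mathit{LD}\le\mathit{OPT}\le\mathit{LD}+\sigma_{2k}.
$$

*Proof.* Some plan of $P'$ costs at most $C(x,y+e)=C(x,y)+\sum_ts_te_t$. Since $0\le e_t\le1$ and $\sum_te_t\le2k$, the last sum is at most $\sigma_{2k}$. The same argument applies with $k$ in place of $2k$. ∎

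### 3.4. The factor 2 is best possible

For $q\ge2$, let $G_q$ be the following instance with $q+1$ periods.

- The only demand is $q^2$, in the last period.
- The capacity is $q^2$ in period 1 and $q$ in each of the $q$ *late* periods.
- All lower bounds are zero, and the inventory capacity is $q^2$.
- All setup costs equal $s$, holding is free, and the late periods have a common unit cost.

The production cost is an affine function of $X_1$. The plan with $X_1=q^2$ needs one setup, and the plan with $X_1=0$ needs $q$. Give weight $(q-1)/q^2$ to the first and the remaining weight to the second. This yields a point of $\operatorname{conv}P$ with

$$
x_1=q-1,\qquad\sum_ty_t=q-\Big(1-\frac1q\Big)^2.\tag{4}
$$

A plan with $X_1\le q-1$ must produce more than $q(q-1)$ units late, so it uses all the late periods. If $X_1=q-1$, it has $q+1$ setups. This exceeds (4) by

$$
\gamma_q=1+\Big(1-\frac1q\Big)^2 .
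$$

Concatenate $k$ copies of $G_q$ and impose $X_1=q-1$ in each. Then $\mathit{OPT}-\mathit{LD}\ge k\gamma_qs$, and $\gamma_q$ tends to 2. The bound $2k$ is therefore optimal for every $k$.

### 3.5. Computing a plan

Property 2 is an existence result. It can be replaced by linear algebra at the price of a logarithmic factor.

**Theorem 2.** *Let $(x,y)$ be given as a convex combination of $r$ plans. Let $N$ be the least power of two with $N\ge rT$, and put $\kappa=k(1+\lceil\log_2(NT)\rceil)$. A plan with $AX=Ax$ and cost at most $C(x,y)+(2\kappa+1)s_{\max}$ can be found with a number of arithmetic operations polynomial in $r$, $T$ and $k$.*

*Proof.* Build the list of $N$ plans used in Theorem 1. By (3), its mean cost is at most $C(x,y)+s_{\max}$.

In each halving there are at most $NT$ beads, and $g$ is constant on each. Following [2], we maintain a partition into blocks of consecutive beads and a function $\chi$ with values in $[-1,1]$. This function is constant on each block and satisfies $\int\chi g=0$. A block is *open* if its value is not $\pm1$. We start with a single block of value 0.

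A round begins with at most $k$ open blocks. Each of them that has several beads is divided into two blocks with nearly equal numbers of beads. As long as more than $k$ blocks are open, their integrals of $g$ are linearly dependent. We then move their values along a dependence until one reaches $\pm1$.

After $\lceil\log_2(NT)\rceil$ rounds, every open block is a single bead. If its value is $\theta$, we colour a fraction $(1+\theta)/2$ of it with $1$ and the rest with $-1$. The resulting colouring satisfies $\int\chi g=0$ and has at most $\kappa$ switches.

Use this colouring in Lemma 2 and keep the cheaper of the two lists. Going from $2N'$ plans to $N'$ plans raises the mean cost by at most $\kappa s_{\max}/N'$. These increases add up to at most $2\kappa s_{\max}$. ∎

## 4. Holes in the domains of the LotSizing constraint

This section returns to the initial question. Quantities are now required to be integer.

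### 4.1. Supports

As in Definition 2 of [10], the constraint imposes upper bounds $\overline{Cp},\overline{Ch},\overline{Cs},\overline C$ on the four costs. We call them *budgets*.

We take the current bounds of the variables $X$ and $I$ as the bounds of $(L)$. We may assume that no $Y_t$ is fixed. Indeed, $Y_t=0$ amounts to $\overline\alpha_t=0$. Fixing $Y_t=1$ amounts to subtracting $s_t$ from $\overline{Cs}$ and $\overline C$ and then setting $s_t=0$.

Let $V$ be one of the variables $X_t$ or $I_t$. An integer $v$ is *supported* if some integer plan with $V=v$ respects the budgets. Bound consistency requires this of the two extreme values of the domain, and range consistency requires it of every value.

**Lemma 3.** *For every plan $(X,Y)$ there is an integer plan $(X^*,Y)$ with $Ch(X^*)\le Ch(X)$ and $Cp(X^*)\le Cp(X)+\delta$. It agrees with $(X,Y)$ on every $X_t$ and $I_t$ that is already integer.*

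*Proof.* Fix $Y$, and restrict each production and each inventory to lie between the floor and the ceiling of its current value. This defines a flow polytope $Q$ with integer vertices, all of whose points are plans.

Minimize $Cp$ over the points of $Q$ with $Ch\le Ch(X)$. Some optimum is a vertex of $Q$ or lies on an edge of $Q$. In the first case we are done.

In the second case, the endpoints of the edge differ by one unit on a cycle, by Property 1 and the choice of the bounds. One unit of production is moved from one period to another, so their production costs differ by at most $\delta$. The endpoint with the smaller holding cost has the required properties. ∎

### 4.2. Depth of the holes

**Theorem 3.** *Let $a<v<b$ be integers such that $a$ and $b$ are supported values of $V$.*

1. *If only the total cost has a budget, then $v$ is supported for the budget $\overline C+\sigma_2$.*
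2. *In general, $v$ is supported for the budgets*
$$\overline{Cp}+\delta,\qquad\overline{Ch},\qquad\overline{Cs}+\sigma_6,\qquad\overline C+\delta+\sigma_6 .$$

*Proof.* The segment joining the supports of $a$ and $b$ contains a point $(x,y)$ with $V=v$. This point respects the budgets.

For the first statement, apply Corollary 1 with $k=1$ so as to preserve $V$. Then fix $Y$ and $V=v$. By Property 1, the plan can be made integer without increasing $C$.

For the second, apply Corollary 1 with $k=3$ so as to preserve $V$, $Cp$ and $Ch$. The total cost increases by at most $\sigma_6$, and hence so does $Cs$. Lemma 3 completes the proof. ∎

With zero setup costs, the first statement says that there are no holes. It thus contains the equivalence of bound and range consistency for the cost-free constraint [10, Corollary 1].

The first statement is tight. In $G_q$, take $s=q^2$, $p_1=q-1$, zero late unit costs and $\overline C=q^3$. The values $0$ and $q^2$ of $X_1$ both cost $q^3$, while the value $q-1$ costs $q^3+\gamma_qs$.

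In the second statement, raising the budgets by setup costs alone would not suffice. Take $d=(0,0,2)$, $p=(0,1,2)$, $h=(1,1,0)$, no setup costs and all capacities equal to 2. Every plan has $Cp+Ch=4$. The budgets $\overline{Cp}=\overline{Ch}=2$ force $X_2+2X_3=2$, so the supported values of $X_2$ are 0 and 2.

### 4.3. Filtering with weighted costs

In [10], consistency with the four budgets is obtained from a shortest path problem with three resources. A cheaper test combines the budgets into one. We say that an integer $v$ *passes the weighted test* if, for every $\mu\in\mathbb R_+^4$, some plan with $V=v$ satisfies

$$
\mu\cdot(Cp,Ch,Cs,C)\le\mu\cdot(\overline{Cp},\overline{Ch},\overline{Cs},\overline C).
$$

Every supported value passes. For a given $\mu$, the condition is checked by the ordinary dynamic program, without resources. The next result bounds what is lost by dropping them.

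**Theorem 4.** *A value that passes the weighted test is supported for the budgets $\overline{Cp}+\delta$, $\overline{Ch}$, $\overline{Cs}+\sigma_4$ and $\overline C+\delta+\sigma_4$.*

*Proof.* Consider the convex hull of the cost vectors of the plans with $V=v$. It is compact. If none of its points respected the budgets, a separating hyperplane would give a vector $\mu\ge0$ for which the test fails.

Some convex combination of these plans therefore respects the budgets. Fixing $V=v$ gives another instance of $(L)$. Apply Corollary 1 to this instance with $k=2$ so as to preserve $Cp$ and $Ch$, and then apply Lemma 3. ∎

### 4.4. Holes can be deep with two levels

These results do not extend to all fixed-charge flows, nor even to two levels in series. Let $T$ be even. A plant supplies a warehouse, and the only cost is a setup $s$ for each shipment.

- The warehouse has demand 2 in even periods and 0 in odd periods.
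- Both stocks start and end at zero. The plant holds nothing after an odd period, and the warehouse holds nothing after an even period.
- Production lies in $[0,2]$ in periods 1 and $T$. Elsewhere it is fixed to 0 in odd periods and to 2 in even periods.

If $X_1=v$, the shipments must be $v,2-v,v,2-v,\dots$. The values 0 and 2 cost $sT/2$, and the value 1 costs $sT$. This hole is $T/2$ setups deep.

## 5. A time decomposition that loses one setup per cut

The lower bound of [10] adds the optimal values of disjoint time windows. Each window may use production from earlier periods without paying their setups.

A single cut can then lose the whole cost. Take $T$ even, unit production capacities, free and unrestricted storage, setup costs $s$, no other cost, and one demand of $T/2$ in the last period. The optimal cost is $sT/2$, but every window of at most $T/2$ periods has value 0. We show that such a loss is impossible if the inventory is priced at the cuts.

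Let $0=v_0<v_1<\dots<v_m<v_{m+1}=T$. Window $j$ consists of the periods $v_{j-1}+1,\dots,v_j$. It chooses its opening inventory $a$ and its closing inventory $b$ within the bounds of $I_{v_{j-1}}$ and $I_{v_j}$, with $I_0=I_T=0$. Given prices $\pi_1,\dots,\pi_m$, and with $\pi_0=\pi_{m+1}=0$, let

$$
w_j(\pi)=\min\ \{\text{cost of the periods of window }j\ +\ \pi_{j-1}a-\pi_jb\}.
$$

**Theorem 5.** *Let $C^*$ be the optimal cost of a feasible instance of $(L)$. For any choice of $m$ cuts,*

$$
C^*-\sigma_m\ \le\ \max_\pi\sum_{j=1}^{m+1}w_j(\pi)\ \le\ C^* .
$$

*Proof.* After each cut period $v$, insert two dummy periods $v'$ and $v''$, with no costs and with production in $[0,\overline\beta_v]$. Period $v'$ has demand $\overline\beta_v$ and ends with zero inventory. Period $v''$ has no demand and has the inventory bounds of $v$.

The closing inventory before the cut is then $\overline\beta_v-X_{v'}$, and the opening inventory after it is $X_{v''}$. The windows are independent in this auxiliary instance. We recover $(L)$ by adding the $m$ side constraints

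$$
X_{v'}+X_{v''}=\overline\beta_v .
$$

Their Lagrangian relaxation has value $\sum_jw_j(\pi)$, so the maximum in the statement is $\mathit{LD}$.

Dummy setups are free. The point of the convex hull that attains $\mathit{LD}$ can therefore be chosen with $y=1$ in all dummy periods. Then $y$ covers the side constraints, and Corollary 1 gives $C^*\le\mathit{LD}+\sigma_m$. ∎

By Property 1, the values $C^*$ and $w_j(\pi)$ are unchanged if quantities must be integer. The theorem also applies after fixing a variable. Hence any value whose cheapest plan costs more than $\overline C+\sigma_m$ can be filtered from the windows alone, with suitable prices.

The bound is tight. Take four periods with production capacity $q$, inventory capacity $q+1$, setup cost $s$ and no other cost. The only demand is $q+1$, in the last period, so the optimal cost is $2s$. Cut after period 2.

Let the first window produce $q$ units with one setup. With weight $1/q$, let the second window open with one unit and produce $q$. With weight $1-1/q$, let it open with $q+1$ units and produce nothing. The mean opening inventory is $q$, so $\mathit{LD}\le(1+1/q)s$. Concatenating $m$ copies gives a gap of at least $m(1-1/q)s$ with $m$ cuts.

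## 6. Multi-item lot-sizing

We now consider $n$ items over the same $T$ periods. Each item is an instance of $(L)$ with its own data, and $\sigma_j$ refers to all $nT$ setup costs.

### 6.1. Shared capacity

The items are linked by the constraints

$$
\sum_{i=1}^na_{it}X_{it}\le c_t\qquad(t=1,\dots,T).\tag{5}
$$

Relaxing (5) gives the bound $\mathit{LD}$ of the item decomposition, in which each item is replaced by its convex hull.

**Theorem 6.** *Every feasible instance satisfies $\mathit{OPT}\le\mathit{LD}+\sigma_{2T}$, whatever the number of items. There are instances with all $a_{it}=1$ and all setup costs equal to $s$ for which $\mathit{OPT}-\mathit{LD}\ge(2-O(T^{-1/2}))\,Ts$.*

*Proof.* For the upper bound, concatenate the items and apply Corollary 1 with $k=T$.

For the lower bound, let $q=\lceil\sqrt T\rceil$ and $n=T-q$. Item $i$ is a copy of $G_q$. Its first period is period $i$, its late periods are the last $q$ periods, and it cannot be produced elsewhere. Its unit cost is 0 in period $i$ and $s$ in the late periods. Set $c_t=q-1$ for $t\le n$ and $c_t=nq$ afterwards.

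In a feasible solution, each item produces at most $q-1$ units early and so pays $q$ late setups. If it produces nothing early, it costs at least $s(q^2+q)$. Otherwise it costs at least $s(q+1)+s(q^2-q+1)=s(q^2+2)$. As $q\ge2$, we get $\mathit{OPT}\ge ns(q^2+2)$.

The points (4) satisfy (5) and cost $s(q^2+2-\gamma_q)$ each. The gap is thus at least $(T-q)\gamma_qs$. ∎

When all $a_{it}=1$ and the $c_t$ are integer, the problem with fixed setups is a network flow. The theorem then holds for integer quantities as well.

The order $T$ is also needed when the items have no capacities of their own. Take $T+1$ items, each with a single demand of $T$ in the last period. Let $a_{it}=1$ and $c_t=T+1$, with setup costs $s$ and no other cost. Producing each item in one period chosen uniformly shows that $\mathit{LD}\le(T+1)s$.

In a feasible solution every period is saturated. Join each item to the periods in which it is produced. A connected component with $n'$ items and $T'$ periods satisfies $n'T=T'(T+1)$, so it is the whole graph. This graph has $2T+1$ vertices and hence at least $2T$ edges. The gap is at least $(T-1)s$.

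### 6.2. Setup times

Suppose now that a setup uses $\tau_{it}\ge0$ units of capacity. The load of period $t$ is $\sum_i(a_{it}X_{it}+\tau_{it}Y_{it})$, and any load above $c_t$ is paid as overtime at the unit price $\omega_t\ge0$. The bound $\mathit{LD}$ is the least cost, overtime included, over the convex hull of the plans.

**Theorem 7.** *With setup times and overtime, $\mathit{OPT}-\mathit{LD}$ is at most the sum of the $2T$ largest numbers $s_{it}+\omega_t\tau_{it}$.*

*Proof.* We first extend Theorem 1. Attach to each plan a real vector $Z$ with $0\le Z\le Y$, and let $B$ be a second matrix with $k$ rows. Three changes are needed.

- In Lemma 1, define $Z^\pm$ by formula (1), with the same $\theta_t$. Then $0\le Z^\pm\le Y^\pm$, by the argument used for the production constraints.
- In (2), replace $\Delta_tA_t$ by $\Delta_tA_t+(Z''_t-Z'_t)B_t$.
- In the proof of Theorem 1, give the $R$ additional plans the vector $\frac1R\sum_i\rho_iZ^i$.

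The rest is unchanged. Theorem 1 therefore holds, with the bound $2k$, for $(X,Z)$ in place of $X$ and $AX+BZ$ in place of $AX$.

Concatenate the items, and let $(x,y)$ attain $\mathit{LD}$. Set $Z=Y$ in each plan of its decomposition, so that $z=y$. Let $AX+BZ$ be the vector of the $T$ loads, computed with $Z$ in place of $Y$. We obtain a convex combination of triples $(X,Z,Y)$ with mean $(x,y,y+e)$, where $0\le e\le\mathbf 1$ and $\|e\|_1\le2T$.

In each triple, the true load of period $t$ exceeds that of $(x,y)$ by exactly $\sum_i\tau_{it}(Y_{it}-Z_{it})\ge0$. The overtime cost of that period increases by at most $\omega_t$ times this amount. The mean of $Y-Z$ is $e$, so the mean total cost is at most

$$
\mathit{LD}+\sum_{i,t}(s_{it}+\omega_t\tau_{it})\,e_{it}.
$$

One of the plans costs no more than this mean, and the bounds on $e$ give the result. ∎

## 7. Conclusion

We have shown that each linear side constraint on the quantities of a lot-sizing problem costs at most two setups beyond the Lagrangian bound, and that this constant is exact. Three consequences follow. Firstly, the depth of the holes made by the LotSizing constraint is bounded independently of the horizon. Secondly, a time decomposition with prices loses at most one setup per cut. Thirdly, the worst gap of the item decomposition is $(2-o(1))T$ setups.

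These are worst-case bounds, and we have not tested them numerically. The sharp bound is also existential, since our polynomial algorithm loses a logarithmic factor.

A natural next step is to decide whether this factor can be removed. Two constants also remain to be determined. With four budgets, we do not know whether six setups are needed to fill a hole. For items without capacities of their own, the worst gap lies between $T-1$ and $2T$ setups.
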